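\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\qed{{\hfill $\square$ \bigskip}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{Kernel entropy estimation for linear processes\\ with arbitrary innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear process whose marginal density $f$ is bounded, and the kernel estimator
\[
\frac{2}{n(n-1)h_n}\sum_{1\le i<j\le n}K\Big(\frac{X_i-X_j}{h_n}\Big)
\]
of $\int_\R f^2(x)\,dx$. We determine how it behaves when no smoothness is required of the innovations. For summable coefficients and innovations of finite variance, the exact condition for consistency is $\liminf nh_n^2>0$. The rate $\sqrt n$ can be guaranteed if and only if $f$ is assumed to have Sobolev smoothness $s\ge1$, whereas $s>1/4$ suffices for independent data. We also find the thresholds for heavy-tailed innovations and the consistency condition under long memory, and we show that no other estimator restores the threshold $1/4$.

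\vskip.2cm\noindent{\bf Keywords}: linear process, kernel entropy estimation, quadratic functional, discrete innovations, bandwidth
\end{abstract}

\section{Introduction}

Let $\eps_i$, $i\in\mathbb Z$, be i.i.d. real random variables, and let $a_i$ be real numbers for which
\begin{equation}\label{X}
X_n=\sum_{i=0}^\infty a_i\eps_{n-i}
\end{equation}
converges almost surely. Suppose that $X_0$ has a bounded density $f$. The functional $Q=\int_\R f^2(x)\,dx$, and with it the quadratic R\'enyi entropy $-\ln Q$, is commonly estimated through
\[
T_n(h_n)=\frac{2}{n(n-1)h_n}\sum_{1\le i<j\le n}K\Big(\frac{X_i-X_j}{h_n}\Big).
\]
Write $\iota=\sqrt{-1}$, $\phi_\eps(\lambda)=\E e^{\iota\lambda\eps_0}$ and $\phi(\lambda)=\E e^{\iota\lambda X_0}$. Sang, Sang and Xu \cite{ssx} and Xiong and Xu \cite{xx} showed that, under short memory, $T_n(h_n)$ behaves much as it does for independent data. Both papers assume $\int_\R|\lambda|^{2\gamma}|\phi_\eps(\lambda)|^2d\lambda<\infty$, so the innovations must have a density. But $Q$ and $T_n(h_n)$ involve only the observed process, and $f$ can be infinitely smooth when the innovations are discrete. We therefore ask: \emph{what happens if regularity is assumed of $f$ alone?}

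Put $\widehat g(u)=\int_\R e^{\iota xu}g(x)\,dx$. Our kernel $K$ is continuous and symmetric, with
\[
\int_\R K(u)\,du=1,\qquad \int_\R u^2|K(u)|\,du<\infty,\qquad \sup_u\,(1+|u|)^{3}|\widehat K(u)|<\infty .
\]
Bandwidths $h_n\in(0,1]$ are deterministic and always satisfy $h_n\to0$ and $nh_n\to\infty$. For $\gamma\in(0,1]$ and $s\in[0,1]$ we use the conditions
\begin{enumerate}
\item[{\bf (A1)}] $\sum_{i=0}^\infty|a_i|^\gamma<\infty$,
\item[{\bf (A2)}] $\E|e^{\iota\lambda\eps_0}-\phi_\eps(\lambda)|^2=1-|\phi_\eps(\lambda)|^2\le c_\gamma(|\lambda|^{2\gamma}\wedge1)$ for all $\lambda\in\R$,
\item[{\bf (B$_s$)}] $X_0$ has a bounded density and $\int_\R|\lambda|^{2s}|\phi(\lambda)|^2d\lambda<\infty$.
\end{enumerate}
The first two are those of \cite{xx}, without the requirement of three non-zero coefficients. For $\gamma=1$ they say that the coefficients are summable and the variance is finite. Condition (B$_0$) says only that $f$ is bounded. Set $\kappa=\max\{1,2\gamma\}$ and, for $t\ge1$,
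\[
\omega(t)=t^\kappa\quad\text{if }\gamma\ne1/2,\qquad\qquad \omega(t)=t(1+\ln t)\quad\text{if }\gamma=1/2 .
\]
For $0<p<2\gamma$ define $\theta$ by $\frac1\theta=\frac1p-\frac1{2\gamma}$. The short memory case $p=\gamma$ gives $\theta=2\gamma$.

\begin{theorem}\label{thm1}
Assume {\bf (A2)} for some $\gamma\in(0,1]$.
\begin{enumerate}
\item[(i)] Let $\gamma>1/2$ and $\gamma\le p<2\gamma$. If $\sum_i|a_i|^p<\infty$, {\bf (B$_0$)} holds and $\liminf_n nh_n^\theta>0$, then $\E|T_n(h_n)-Q|\to0$.
\item[(ii)] If {\bf (A1)} and {\bf (B$_s$)} hold with $0<s<\kappa/2$, then
\begin{equation}\label{rate}
\E|T_n(h_n)-Q|\le c\Big(h_n^{2s}+\frac{\omega(1/h_n)}{n}\Big).
\end{equation}
\item[(iii)] Let {\bf (A1)} and {\bf (B$_s$)} hold with $s\ge\gamma$ and $s>1/2$, and let $h_n$ have the order $n^{-1/(4s)}$. If $s=1$, assume also $\int_\R u^2K(u)\,du=0$. Take $f$ continuous and put $Y_i=2(f(X_i)-Q)$. Then
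\[
\E\Big|T_n(h_n)-Q-\frac1n\sum_{i=1}^nY_i\Big|=o(n^{-1/2})
\quad\text{and}\quad
\sqrt n\,\big[T_n(h_n)-Q\big]\overset{\mathcal L}{\longrightarrow}N(0,4\sigma^2)
\]
for some $\sigma^2\in[0,\infty)$.
\end{enumerate}
\end{theorem}

The best bandwidth in (\ref{rate}) gives the rate $n^{-2s/(2s+\kappa)}$, with a logarithmic factor if $\gamma=1/2$. Neither this exponent nor the condition in (i) can be improved.

\begin{theorem}\label{thm2}
Let $\gamma\in(0,1]$ and $0\le\widehat K\le1$, and fix any bandwidth sequence.
\begin{enumerate}
\item[(i)] Let $0<p<2\gamma$ and $\liminf_n nh_n^\theta=0$. There is a linear process with integer-valued innovations and positive non-increasing coefficients, satisfying $\sum_i a_i^p<\infty$, {\bf (A2)} and {\bf (B$_0$)}, for which $T_n(h_n)\to\infty$ in probability along a subsequence.
\item[(ii)] Let $0<s<\kappa/2$ and $\beta>2s/(2s+\kappa)$. There is a linear process satisfying {\bf (A1)}, {\bf (A2)} and {\bf (B$_s$)} for which $\limsup_n n^\beta\,\E|T_n(h_n)-Q|=\infty$. If $\gamma>1/2$, it can be chosen so that $n^\beta[T_n(h_n)-Q]$ is not bounded in probability.
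\end{enumerate}
\end{theorem}

Part of this loss is shared by every estimator, even when the law of the innovations is known.

\begin{theorem}\label{thm3}
Let $0<s<1/2$, and let $\eps_0$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. There are constants $A,c>0$ such that, for all large $n$ and every estimator $\widehat Q_n=\widehat Q_n(X_1,\dots,X_n)$,
\[
\sup\,\P\big(|\widehat Q_n-Q|\ge c\,(n\ln n)^{-s}\big)\ge c .
\]
The supremum is over the processes (\ref{X}) for which $\sum_i|a_i|$, $\|f\|_\infty$ and $\int_\R|\lambda|^{2s}|\phi(\lambda)|^2d\lambda$ are at most $A$.
\end{theorem}

\noindent{\bf Remark}: (i) The proof shows that $nh_n\to\infty$ is enough for consistency under (A2) and (B$_0$) in two cases: when (A1) holds with $\gamma<1/2$, and when $\gamma=1$ and $a_i=O(i^{-r})$ with $r>3/2$. By Theorem \ref{thm2}(i) with $p=1/r$, the second statement fails for $1/2<r<3/2$.

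(ii) Theorem \ref{thm1}(i) extends to Riemann integrable kernels with compact support, by squeezing $K$ between smooth kernels. Theorem \ref{thm2}(i) extends to every $K\ge0$ that is bounded below by a positive constant near $0$, since such a $K$ dominates a multiple of $k*k$ for a smooth symmetric bump $k$. Both thus apply to the box and Epanechnikov kernels.

(iii) We do not decide the endpoint $s=1/2$ when $\gamma\le1/2$. Nor do we decide whether some other estimator attains the rate $\sqrt n$ when $\gamma=1$ and $1/2\le s<1$.

\medskip
We now relate these theorems to earlier work. For independent data the rate $\sqrt n$ is attainable above smoothness $1/4$ and not below it \cite{br}, and $T_n(h_n)$ attains it \cite{gn}. For $m$-dependent data see \cite{kls}. With smooth innovations, \cite{xx} obtains the bias bound $c(n^{-1}+h_n^{2\gamma})$ and the same threshold $1/4$. It also relaxes the condition $\sqrt n\,h_n\to\infty$ of \cite[Theorem 2.2]{ssx} to $nh_n\to\infty$. Our results show that these gains come from the smoothness of the innovations. Without it the threshold is $\max\{1/2,\gamma\}$, and for $\gamma=1$ bandwidths $o(n^{-1/2})$ need not even give consistency.

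For kernel \emph{density} estimation, Wu and Mielniczuk \cite{wm} also assume an innovation density, and Gy\"orfi and Lugosi \cite{gl} show that ergodicity alone does not give consistency. The closest result we know that allows discrete innovations is due to Dedecker and Prieur \cite{dp}; see also \cite{dm,rw}. It bounds the integrated variance by $c(nh_n)^{-1}\sum_{k\le n}\tilde\beta(k)$, where the $\tilde\beta(k)$ are weak dependence coefficients. For $\gamma=1$ the usual coupling estimate is $\tilde\beta(k)\le c(\sum_{i\ge k}a_i^2)^{1/3}$, which can tend to zero arbitrarily slowly under (A1). Inequality (\ref{W1}) below replaces it by the smaller quantity $(\sum_i a_i^2\wedge a_{i+k}^2)^{1/2}$, and (\ref{W2}) gives the bound $o(1/(nh_n^2))$ for all summable coefficients. Our proofs show that the condition $\liminf nh_n^\theta>0$ is also exact for $L^2$ consistency of the density estimator.

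The Fourier decomposition of $T_n(h_n)$ follows \cite{ssx,xx}. The use of a bounded density to turn a coupling into a bound on distribution functions is as in \cite{dp}. We also use Lindeberg's replacement method, Wu's coupling \cite{wu} and Le Cam's two-point method. The main new ingredients are the covariance inequality (\ref{cov}) and the lattice examples.

Theorems \ref{thm1} and \ref{thm2}, with the delta method, give the following answer to our question.

\begin{corollary}
Let $1/2<\gamma\le1$, $0\le\widehat K\le1$ and $\int_\R u^2K(u)\,du=0$; for example, $\widehat K(u)=(1+u^2/2)e^{-u^2/2}$. Consider the linear processes satisfying {\bf (A1)} and {\bf (A2)}.
\begin{enumerate}
\item[(i)] $T_n(h_n)$ is consistent for all those with a bounded density if and only if $\liminf_n nh_n^{2\gamma}>0$.
\item[(ii)] Let $0<s\le1$. Some bandwidth sequence gives $T_n(h_n)-Q=O_\P(n^{-1/2})$ for all those satisfying {\bf (B$_s$)} if and only if $s\ge\gamma$. In that case, with $h_n=n^{-1/(4s)}$,
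\[
\sqrt n\,\Big[-\ln\big(T_n(h_n)\vee n^{-1}\big)+\ln Q\Big]\overset{\mathcal L}{\longrightarrow}N(0,4\sigma^2/Q^2).
\]
\end{enumerate}
\end{corollary}

Below, $c$ stands for positive constants, not always the same, that do not depend on the sample size, the bandwidth, a lag or a frequency. We often write $h$ for $h_n$. Integrals without limits are over $\R$.

\section{Proof of the main results}

Put $M=\|f\|_\infty$ and $a_i=0$ for $i<0$. Let $\{\eps_i'\}$ be an independent copy of $\{\eps_i\}$, let $\mathcal F_i=\sigma(\eps_k:k\le i)$, and let $\mathscr P_iZ=\E[Z|\mathcal F_i]-\E[Z|\mathcal F_{i-1}]$. Define
\[
\phi_n(\lambda)=\frac1n\sum_{i=1}^ne^{\iota\lambda X_i},\qquad
\psi_k(\lambda)=\E e^{\iota\lambda(X_k-X_0)},\qquad
W_n(t)=\int_{-t}^t\E|\phi_n(\lambda)-\phi(\lambda)|^2d\lambda .
\]
Then $\psi_{-k}=\overline{\psi_k}$ and
\begin{equation}\label{var}
\E|\phi_n-\phi|^2=\frac1{n^2}\sum_{i,j=1}^n\big(\psi_{i-j}-|\phi|^2\big).
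\end{equation}
For a real sequence $z=(z_i)$ write $\|z\|=(\sum_i|z_i|^{2\gamma})^{1/(2\gamma)}$ and $\Phi_z(\lambda)=\prod_i|\phi_\eps(z_i\lambda)|$.

\bigskip
\noindent{\it Proof of Theorem \ref{thm1}.} There are seven steps. The first four bound $W_n$.

\step1 We bound the tails of linear forms. Let $w=\sum_iz_i\eps_i$ be convergent, let $\mu$ be a median of $w$, and let $w'=\sum_iz_i\eps_i'$. By (A2), the characteristic function of $w-w'$ satisfies $1-\Phi_z^2(\lambda)\le c_\gamma\|z\|^{2\gamma}|\lambda|^{2\gamma}$. The symmetrization and truncation inequalities give, for $x>0$,
\begin{equation}\label{tail}
\P(|w-\mu|>x)\le2\P(|w-w'|>x)\le x\int_{-2/x}^{2/x}\big(1-\Phi_z^2(\lambda)\big)d\lambda\le c\,\|z\|^{2\gamma}x^{-2\gamma}.
\end{equation}
In particular $\P(|\eps_0|>x)\le cx^{-2\gamma}$, and $\E|\eps_0|^p<\infty$ for $p<2\gamma$. If $\gamma=1$, then (A2) and Fatou's lemma also give $\E\eps_0^2<\infty$.

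All coefficient sequences used below lie in $\ell^p$, with $p=\gamma$ in parts (ii) and (iii). If $p\le1$, the corresponding series converge absolutely almost surely. If $p>1$, we center the innovations, and the series then converge in $L^p$ and almost surely. Centering only translates $X$, so it changes neither $T_n(h_n)$ nor $Q$.

\step2 We prove a perturbation inequality. For $t\ge1$ let $\Lambda_t(x)=t(1-t|x|)_+$. Its total variation is $2t$. Its Fourier transform $\big(\sin(\lambda/2t)/(\lambda/2t)\big)^2$ is integrable, non-negative, and at least $1/2$ on $[-t,t]$.

Suppose that $U=\sum_iu_i\eps_i$ and $V=\sum_iv_i\eps_i'$ both have density $f$, and let $w,w',\mu$ be as in Step 1. The events $\{(U-w)-(V-w')\le x\}$ and $\{U-V\le x\}$ can differ only if
\[
|U-V-x|\le2|w-\mu|\qquad\text{or}\qquad|U-V-x|\le2|w'-\mu| .
\]
Since $V$ is independent of $(U,w)$, the first event has probability at most $\E[1\wedge4M|w-\mu|]$. So does the second, since $U$ is independent of $(V,w')$. Integration by parts yields
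\begin{equation}\label{pert}
\big|\E\Lambda_t\big((U-w)-(V-w')\big)-\E\Lambda_t(U-V)\big|\le c\,t\,\E[1\wedge|w-\mu|].
\end{equation}
By (\ref{tail}),
\[
t\,\E[1\wedge|w-\mu|]\le1+c\|z\|^{2\gamma}\,t\int_{1/t}^1x^{-2\gamma}dx\le1+c\|z\|^{2\gamma}\omega(t).
\]
Now take $v=u$. Then $(U-w)-(V-w')$ has characteristic function $\Phi_{u-z}^2$, and $\E\Lambda_t(U-V)\le M$. By Fourier inversion,
\begin{equation}\label{stab}
\int_{-t}^t\Phi_{u-z}^2(\lambda)\,d\lambda\le4\pi\,\E\Lambda_t\big((U-w)-(V-w')\big)\le c\big(1+\|z\|^{2\gamma}\omega(t)\big).
\end{equation}
The constants depend only on $M$, $\gamma$ and $c_\gamma$.

\step3 We give a first bound for $W_n$. Fix $k\ge0$ and put $b_i=a_{i-k}$. Let $z_i$ be whichever of $a_i,b_i$ has the smaller absolute value, with $z_i=a_i$ in case of a tie. Define
\[
\rho_k=\|z\|,\qquad r_k=\sum_i|a_ib_i|^\gamma,\qquad\text{so that}\quad\rho_k^{2\gamma}\le r_k .
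\]
For each $i$, one of $a_i-z_i$ and $b_i-z_i$ vanishes. Hence
\begin{equation}\label{split}
\phi_\eps\big((a_i-b_i)\lambda\big)=\phi_\eps\big((a_i-z_i)\lambda\big)\,\phi_\eps\big(-(b_i-z_i)\lambda\big).
\end{equation}
So with $u=a$ and $v=b$ in Step 2, the variable $(U-w)-(V-w')$ has the law of $X_k-X_0$.

If $\gamma>1/2$, then $\E|w-\mu|\le c\rho_k$ by (\ref{tail}), and (\ref{pert}) gives $|\int\widehat{\Lambda_t}\,(\psi_k-|\phi|^2)\,d\lambda|\le ct\rho_k$. By (\ref{var}),
\begin{equation}\label{W1}
W_n(t)\le2\int\widehat{\Lambda_t}\;\E|\phi_n-\phi|^2d\lambda\le\frac{c\,t}{n}\sum_{k=0}^{n-1}\rho_k\qquad(\gamma>1/2).
\end{equation}

\step4 We show that, for every $\gamma\in(0,1]$, $k\ge0$ and $t\ge1$,
\begin{equation}\label{cov}
\int_{-t}^t\big|\psi_k(\lambda)-|\phi(\lambda)|^2\big|\,d\lambda\le c\,r_k\,\omega(t).
\end{equation}
Keep the notation of Step 3. By (\ref{split}), $|\psi_k|=\Phi_{a-z}\Phi_{b-z}$. The Cauchy--Schwarz inequality and (\ref{stab}) give $\int_{-t}^t|\psi_k|\le c(1+r_k\omega(t))$. Since $\int|\phi|^2\le2\pi M$, this proves (\ref{cov}) when $r_k\omega(t)>1$.

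Suppose now that $r_k\omega(t)\le1$. Put $x_i=\phi_\eps((a_i-b_i)\lambda)$ and $y_i=\phi_\eps(a_i\lambda)\phi_\eps(-b_i\lambda)$. Replacing the factors one at a time,
\[
\psi_k(\lambda)-|\phi(\lambda)|^2=\sum_{j\ge0}(x_j-y_j)\prod_{i<j}x_i\prod_{i>j}y_i .
\]
The difference $x_j-y_j$ is the covariance of $e^{\iota\lambda a_j\eps_0}$ and $e^{\iota\lambda b_j\eps_0}$. So (A2) gives, for $|\lambda|\le t$,
\[
|x_j-y_j|\le c\,(1\wedge|a_jt|^\gamma)(1\wedge|b_jt|^\gamma).
\]
Let $a^{(j)}$ have entries $a_i-z_i$ for $i<j$, $0$ for $i=j$, and $a_i$ for $i>j$. Define $b^{(j)}$ from $b$ in the same way. By (\ref{split}),
\[
\Big|\prod_{i<j}x_i\prod_{i>j}y_i\Big|=\Phi_{a^{(j)}}(\lambda)\,\Phi_{b^{(j)}}(\lambda).
\]
We have $\|a-a^{(j)}\|^{2\gamma}\le r_k+|a_j|^{2\gamma}$ and $t^{2\gamma}\le\omega(t)$. Therefore (\ref{stab}) yields
\[
(1\wedge|a_jt|^{2\gamma})\int_{-t}^t\Phi_{a^{(j)}}^2\,d\lambda\le c\,(1\wedge|a_jt|^{2\gamma})\big(1+|a_j|^{2\gamma}\omega(t)\big)\le c\,|a_j|^{2\gamma}\omega(t),
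\]
and likewise for $b$. By the Cauchy--Schwarz inequality, the $j$th term of the sum contributes at most $c|a_jb_j|^\gamma\omega(t)$ to the integral in (\ref{cov}). Summing over $j$ proves (\ref{cov}).

The left side of (\ref{cov}) is also at most $2t$. Under (A1) we have $\sum_kr_k\le(\sum_i|a_i|^\gamma)^2<\infty$, so (\ref{var}) gives
\begin{equation}\label{W2}
W_n(t)\le c\,\frac{\omega(t)}{n}\,\zeta(t),\qquad \zeta(t)=\sum_{k\ge0}\Big(r_k\wedge\frac{t}{\omega(t)}\Big).
\end{equation}
The function $\zeta$ is bounded. If $\gamma>1/2$, then $\zeta(t)\to0$ as $t\to\infty$, by dominated convergence.

\step5 We prove (i) and (ii). Fourier inversion gives
\begin{equation}\label{four}
\frac{n-1}{n}\,T_n(h)=\frac1{2\pi}\int\widehat K(\lambda h)|\phi_n(\lambda)|^2d\lambda-\frac{K(0)}{nh}.
\end{equation}
Let $f_h=f*h^{-1}K(\cdot/h)$. Expanding $|\phi_n|^2$ around $\phi$, we obtain
\begin{equation}\label{dec}
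\frac{n-1}{n}\big[T_n(h)-Q\big]=B_n+N_n+D_n-\frac{K(0)}{nh}+\frac Qn,
\end{equation}
where
\begin{align*}
B_n&=\frac1{2\pi}\int\big(\widehat K(\lambda h)-1\big)|\phi|^2d\lambda,\qquad\qquad
D_n=\frac1{2\pi}\int\widehat K(\lambda h)|\phi_n-\phi|^2d\lambda,\\
N_n&=\frac1\pi\int\widehat K(\lambda h)\,\overline{\phi}\,(\phi_n-\phi)\,d\lambda=\frac2n\sum_{i=1}^n\big(f_h(X_i)-\E f_h(X_i)\big).
\end{align*}
Put $\Delta_n=\sum_{m\ge0}8^{-m}W_n(2^m/h)$. The decay of $\widehat K$ gives $\E|D_n|\le c\Delta_n$, and the Cauchy--Schwarz inequality gives $\E|N_n|\le c\Delta_n^{1/2}$. Also $B_n\to0$ by dominated convergence. So $\E|T_n(h)-Q|\to0$ whenever $\Delta_n\to0$.

In (i), the sequence $(|a_i|^\gamma)$ lies in $\ell^{p/\gamma}$ with $1\le p/\gamma<2$. By Young's convolution inequality, $(r_k)\in\ell^{p/(2\gamma-p)}$, and hence $(\rho_k)\in\ell^\theta$. Since $\theta>1$, H\"older's inequality applied to a tail of this sequence gives $\sum_{k<n}\rho_k=o(n^{1-1/\theta})$. By (\ref{W1}), $\Delta_n=o(h^{-1}n^{-1/\theta})$. This proves (i).

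Under (A1), we use (\ref{W2}) and $\omega(2t)\le4\omega(t)$ to get
\begin{equation}\label{Dn}
\E|D_n|\le c\Delta_n\le c\,\frac{\omega(1/h)}{n}\,\sup_{t\ge1/h}\zeta(t).
\end{equation}
Since $|1-\widehat K(u)|\le c(u^2\wedge1)\le c|u|^{2s}$, condition (B$_s$) gives $|B_n|\le ch^{2s}$. To bound $N_n$, apply the Cauchy--Schwarz inequality on $[-1,1]$ and on each set $\{2^{m-1}<|\lambda|\le2^m\}$. For $s<\kappa/2$ this gives
\[
\E|N_n|\le\frac{c}{\sqrt n}\sum_{m\ge0}\frac{2^{-ms}\omega(2^m)^{1/2}}{(1+2^mh)^{3}}\le c\,h^s\Big(\frac{\omega(1/h)}{n}\Big)^{1/2}\le c\Big(h^{2s}+\frac{\omega(1/h)}n\Big).
\]
The middle inequality holds because the ratio of successive numerators lies between $2^{\kappa/2-s}>1$ and $2$. Now (\ref{dec}) proves (ii).

\step6 We estimate projections. Assume (A1), let $\gamma\le s\le1$ and $s>1/2$, and let $g$ be a continuous real function with $\|g\|_{H^s}^2=\int(1+|\lambda|)^{2s}|\widehat g|^2d\lambda<\infty$. Note that $\|g\|_\infty\le\|\widehat g\|_1\le c\|g\|_{H^s}$. We claim that
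\begin{equation}\label{proj}
\big(\E|\mathscr P_0g(X_k)|^2\big)^{1/2}\le c\,|a_k|^\gamma\|g\|_{H^s}.
\end{equation}

Put $\Omega_g(\delta)=\int\sup_{|y|\le\delta}|g(x+y)-g(x)|^2dx$. Write $g=\sum_{m\ge0}g_m$, where $\widehat{g_0}$ is the restriction of $\widehat g$ to $\{|\lambda\delta|\le1\}$ and $\widehat{g_m}$ is its restriction to $\{2^{m-1}<|\lambda\delta|\le2^m\}$. For $|y|\le\delta$,
\[
|g_0(x+y)-g_0(x)|^2\le\delta\int_{x-\delta}^{x+\delta}|g_0'|^2,\qquad
|g_m(x+y)|^2\le|g_m(x)|^2+2\int_{x-\delta}^{x+\delta}|g_mg_m'| .
\]
Hence $\Omega_{g_0}(\delta)\le2\delta^2\|g_0'\|_2^2$, and $\Omega_{g_m}(\delta)\le c2^m\|g_m\|_2^2$ for $m\ge1$. By the Minkowski and Cauchy--Schwarz inequalities, for each $\tau\in(1,2]$,
\begin{equation}\label{Om}
\Omega_g(\delta)\le c_\tau\int\big(|\lambda\delta|^2\wedge|\lambda\delta|^\tau\big)|\widehat g(\lambda)|^2d\lambda .
\end{equation}

Let $X_k^*=X_k+a_k(\eps_0'-\eps_0)$, so that $\mathscr P_0g(X_k)=\E[g(X_k)-g(X_k^*)|\mathcal F_0]$. Put $\delta=2|a_k\eps_0'|$, which is independent of $X_k$. Exchanging $\eps_0$ and $\eps_0'$ exchanges $X_k$ and $X_k^*$. Therefore
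\[
\E|g(X_k)-g(X_k^*)|^2\le2\,\E\Big[|g(X_k)-g(X_k^*)|^2\,1_{\{|\eps_0|\le|\eps_0'|\}}\Big]\le2\,\E\big[M\Omega_g(\delta)\wedge4\|g\|_\infty^2\big].
\]
If $\gamma>1/2$, take $1<\tau<2\gamma$ in (\ref{Om}). By Step 1, $\E[|\lambda\delta|^2\wedge|\lambda\delta|^\tau]\le c|a_k\lambda|^{2\gamma}$; here we use the tail bound if $\gamma<1$ and the second moment if $\gamma=1$. If $\gamma\le1/2$, take $\tau=2s>2\gamma$ and use $\E[\delta^{2s}\wedge1]\le c|a_k|^{2\gamma}$. In both cases (\ref{proj}) follows.

We have $g(X_i)-\E g(X_i)=\sum_{k\ge0}\mathscr P_{i-k}g(X_i)$, and for fixed $k$ the terms with different $i$ are orthogonal. So (\ref{proj}) and (A1) imply
\begin{equation}\label{lin}
\E\Big|\sum_{i=1}^n\big(g(X_i)-\E g(X_i)\big)\Big|^2\le c\,n\,\|g\|_{H^s}^2 .
\end{equation}

\step7 We prove (iii). The function $|1-\widehat K(u)|/|u|^{2s}$ is bounded and tends to $0$ as $u\to0$. Hence $B_n=o(h^{2s})=o(n^{-1/2})$. Since $s>1/2$, we have $1/(nh)=o(n^{-1/2})$. By (\ref{Dn}), $\E|D_n|=o(n^{-1/2})$; when $s=\gamma$ this uses $\zeta(t)\to0$. By dominated convergence $\|f_h-f\|_{H^s}\to0$, so (\ref{lin}) gives $\E|N_n-\frac1n\sum_iY_i|=o(n^{-1/2})$. The expansion now follows from (\ref{dec}).

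Hannan's theorem \cite{han} states that a centered, square integrable, stationary causal function $(Z_i)$ of the innovations with $\sum_k(\E|\mathscr P_0Z_k|^2)^{1/2}<\infty$ satisfies the central limit theorem with variance $\E|\sum_k\mathscr P_0Z_k|^2$. By (\ref{proj}) it applies to $Z_i=f(X_i)-Q$. This completes the proof.
\qed

\noindent{\it Proof of Theorem \ref{thm2}.} The main examples stay close to a fine lattice whose position drifts slowly. The drift smooths the marginal law, but a sample of size $n$ sees little of it.

\step1 We construct a family of processes. Let
\[
\phi_\eps(\lambda)=1-|\sin(\lambda/2)|^{2\gamma}.
\]
This is the generating function $1-(1-x)^\gamma$ of the Sibuya law, evaluated at the characteristic function $\cos^2(\lambda/2)$. It is therefore the characteristic function of a symmetric integer-valued variable. It satisfies (A2), and $p_0=\P(\eps_0=0)=\frac1{2\pi}\int_{-\pi}^{\pi}\phi_\eps>0$. Since $\phi_\eps\ge0$, we have $\phi\ge0$ and $\psi_k\ge0$.

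Take integers $R_l\ge2$ and reals $C_l\ge1$ for $l\ge1$, and put
\[
d_0=1,\qquad d_l=R_1\cdots R_l,\qquad L_l=\lceil C_lR_l^{2\gamma}\rceil .
\]
The sequence $(a_i)_{i\ge0}$ consists of $L_1$ copies of $1/d_1$, then $L_2$ copies of $1/d_2$, and so on. We call the $l$th block \emph{level $l$}. It is \emph{standard} if $R_l=2$ and $C_l=(1+\ln d_{l-1})^2$. For every $p>0$, the standard levels together contribute at most a constant depending on $p$ to $\sum_ia_i^p$. All our choices will have $\sum_ia_i^p<\infty$ for some $p<2\gamma$, so (\ref{X}) converges.

Let $\Pi_0=1$ and $\Pi_l(\lambda)=\prod_{m\le l}\phi_\eps(\lambda/d_m)^{L_m}$. Then $\Pi_l$ has period $2\pi d_l$, and $\phi\le\Pi_l$. Since $|\sin(x/2)|\ge|x|/\pi$ on $[-\pi,\pi]$,
\begin{equation}\label{lev}
\Pi_l(\lambda)\le\Pi_{l-1}(\lambda)\exp\Big(-C_l\Big|\frac{\lambda}{\pi d_{l-1}}\Big|^{2\gamma}\Big)\qquad\text{for }|\lambda|\le\pi d_l .
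\end{equation}
We record three properties.

(a) \emph{If $\sum_le^{-C_l}<\infty$, then $\phi$ is integrable, so $f$ exists and is bounded.} Indeed, let $I_l=\int_{|\lambda|\le\pi d_l}\Pi_l$. Cutting the range into periods of $\Pi_{l-1}$ and using (\ref{lev}),
\[
I_l\le I_{l-1}\Big(1+2\sum_{q\ge1}e^{-C_l(2q-1)^{2\gamma}}\Big)\le I_{l-1}(1+ce^{-C_l}).
\]
Thus $\int\phi\le\sup_lI_l<\infty$.

(b) \emph{If $C_l=(1+\ln d_{l-1})^2$, then for every $N$,}
\begin{equation}\label{decay}
\Pi_l(\lambda)\le c_{N,\gamma}|\lambda|^{-N}\qquad\text{for }\pi d_{l-1}\le|\lambda|\le\pi d_l .
\end{equation}
This follows from (\ref{lev}) and the inequality $C_lx^{2\gamma}\ge C_l+x^{2\gamma}-1$ for $x\ge1$. If every level has this value of $C_l$, then $\phi$ decays faster than any power and $f$ is infinitely smooth.

(c) \emph{There is a constant $c_0$ such that, for all $k\ge0$, $l\ge1$, $q\in\mathbb Z$ and $v\in\R$,}
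\begin{equation}\label{slow}
1-\psi_k(2\pi qd_{l-1}+v)\le c_0\big(|v|^{2\gamma}+k\,|q/R_l|^{2\gamma}\big).
\end{equation}
To see this, let $\tilde a$ be $a$ with the levels before $l$ set to zero. The removed coefficients are multiples of $1/d_{l-1}$. So for $\lambda=2\pi qd_{l-1}+v$,
\[
1-\psi_k(\lambda)\le\sum_i\Big|\sin\frac{\lambda(a_i-a_{i-k})}2\Big|^{2\gamma}\le c|v|^{2\gamma}\|a\|^{2\gamma}+c|qd_{l-1}|^{2\gamma}\sum_i|\tilde a_i-\tilde a_{i-k}|^{2\gamma}.
\]
If $\tilde a_i\ne\tilde a_{i-k}$, the larger of the two is $1/d_m$ for some $m\ge l$, and exactly one of $i,i-k$ lies in level $m$. For each $m$ there are at most $2k$ such $i$. The last sum is thus at most $2k\sum_{m\ge l}d_m^{-2\gamma}\le ck\,d_l^{-2\gamma}$, which proves (\ref{slow}).

\step2 We prove (i). The levels are chosen in stages $\nu=1,2,\dots$. At stage $\nu$ pick a large $n=n_\nu>n_{\nu-1}$ from a subsequence on which $nh_n^\theta\to0$. Add standard levels until the current denominator $d=d_{l-1}$ satisfies $1/2<\nu^3hd\le1$. Then add one level with
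\[
R_l=\lceil\nu^3n^{1/(2\gamma)}\rceil,\qquad C_l=\nu .
\]
Its contribution to $\sum_ia_i^p$ is
\[
L_ld_l^{-p}\le2\nu R_l^{2\gamma-p}d^{-p}\le c_\nu\,(nh^\theta)^{p/\theta},
\]
where $c_\nu$ depends only on $\nu$, $\gamma$ and $p$. We take $n_\nu$ so large that this is at most $2^{-\nu}$. Then $\sum_ia_i^p<\infty$, and $f$ is bounded by (a).

With $n$ and $d$ as in stage $\nu$, let
\[
E_\nu=\{2\pi qd+v:\ q=1,\dots,\nu^2,\ |v|\le1/\nu\}.
\]
This set has measure $2\nu$. By (\ref{slow}), $1-\psi_k\le2c_0\nu^{-2\gamma}$ on $E_\nu$ for all $k\le n$. Hence $\E[1-|\phi_n|^2]\le2c_0\nu^{-2\gamma}$ on $E_\nu$, and Markov's inequality gives
\[
\P\Big(\int_{E_\nu}|\phi_n|^2d\lambda<\nu\Big)\le4c_0\nu^{-2\gamma}.
\]
On $E_\nu$ we have $|\lambda h|\le2\pi/\nu+h$, so $\widehat K(\lambda h)\ge1/2$ there for large $\nu$. Since $\widehat K\ge0$, the right side of (\ref{four}) is at least $\nu/(4\pi)-K(0)/(nh)$ with probability tending to one. This proves (i).

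\step3 We begin (ii) with large bandwidths. Put $\alpha_0=1/(2s+\kappa)$ and $\beta_0=2s\alpha_0=1-\kappa\alpha_0$. Then $\beta_0<\beta\wedge\frac12$. Choose $\alpha>\alpha_0$ and $s'>s$ such that $2s'\alpha<\beta\wedge\frac12$. If $\gamma>1/2$, require also $(2s'+1)\alpha<1$, which is possible because $\kappa>1$.

Suppose that $h_n\ge n^{-\alpha}$ for infinitely many $n$. Let $f_0$ be the density proportional to $(\sin(x/8)/x)^4$. It has finite variance, and $\widehat{f_0}$ vanishes outside $[-\frac12,\frac12]$. Take $X_n=\eps_n$ with the bounded density
\[
f(x)=f_0(x)\Big(1+(2^{s'}-1)\sum_{m\ge1}2^{-ms'}\cos(2^mx)\Big).
\]
Conditions (A1) and (A2) hold. The terms of $f$ have disjoint spectra, so (B$_s$) holds and $\int_{|\lambda|\ge t}|\phi|^2\ge ct^{-2s'}$ for $t\ge1$. Since $\widehat K\le1$ and $\widehat K(u)\to0$ as $|u|\to\infty$, along the chosen $n$ we have
\[
\E T_n(h)-Q=B_n\le-ch^{2s'}\le-cn^{-2s'\alpha}.
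\]
This proves the assertion about the mean error. By independence, $N_n=O_\P(n^{-1/2})$ and $\E|D_n|\le c/(nh)\le cn^{\alpha-1}$. If $\gamma>1/2$, all terms of (\ref{dec}) other than $B_n$ are therefore $o_\P(n^{-2s'\alpha})$. This proves the assertion in probability.

From now on we may assume that $h_n<n^{-\alpha}$ for all large $n$. We return to the processes of Step 1, and fix $u_0>0$ with $\widehat K\ge1/2$ on $[-u_0,u_0]$.

\step4 We treat small bandwidths when $\gamma>1/2$. Choose $\eta<1$ with $2\gamma\eta>1$ and $\eta\alpha>\alpha_0$. At stage $\nu$ pick a large $n=n_\nu$, and add standard levels until $d=d_{l-1}$ satisfies $u_0/16<hd\le u_0/8$. Then add one level with
\[
R_l=\lceil d^{\eta}\rceil,\qquad C_l=(1+\ln d)^2 .
\]
Put $\ell=R_l^{2\gamma}$. The standard levels of this stage contain $O(\ln^3d)$ coefficients, and $d\ge cn^\alpha$. So we can take $n_\nu$ so large that at most $\ell$ coefficients precede level $l$, that $R_l\ge3$, and that $e^{-C_l}\le1/n$. Level $l$ contributes at most $c(1+\ln d)^2d^{-(1-\eta)\gamma}$ to $\sum_ia_i^\gamma$, so (A1) holds. By (b), so does (B$_1$).

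Fix $v_0\in(0,1]$ with $c_0v_0^{2\gamma}\le1/4$, and let $\lambda$ belong to $J=[2\pi d-v_0,2\pi d+v_0]$. Then $\widehat K(\lambda h)\ge1/2$. By (\ref{slow}), $\psi_k(\lambda)\ge1/2$ for $0\le k\le\ell/(4c_0)$. As all $\psi_k$ are non-negative,
\begin{equation}\label{m2}
\E|\phi_n(\lambda)|^2\ge c\,\delta_n,\qquad\text{where }\delta_n=1\wedge(\ell/n).
\end{equation}
On the other hand, $\pi d\le\lambda\le\pi d_l$ gives $\phi_\eps(\lambda/d_l)\le e^{-1/\ell}$. Hence $\phi(\lambda)\le e^{-C_l}\le1/n$, and
\[
\big|\E[e^{\iota\lambda X_k}|\mathcal F_0]\big|=\prod_{i<k}\phi_\eps(a_i\lambda)\le e^{1-k/\ell}+\frac1n .
\]
For a bounded, centered, stationary and adapted real sequence $(\xi_i)$, Proposition 4 of \cite{dd} implies
\[
\Big(\E\Big|\sum_{i=1}^n\xi_i\Big|^4\Big)^{1/2}\le8n\,\|\xi_0\|_\infty\sum_{k=0}^{n-1}\big\|\E[\xi_k|\mathcal F_0]\big\|_\infty .
\]
Apply this to the real and imaginary parts of $e^{\iota\lambda X_i}-\phi(\lambda)$. Together with $|\phi_n|\le1$, it gives $\E|\phi_n(\lambda)|^4\le c\,\delta_n^2$. By (\ref{m2}) and the Paley--Zygmund inequality, $\int_J|\phi_n|^2\ge c\,\delta_n$ with probability bounded away from zero. Since $\widehat K\ge0$ and $\phi\le1/n$ on $J$, we get, for large $\nu$,
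\[
\P(D_n\ge c\,\delta_n)\ge c .
\]
By (B$_1$) and (\ref{lin}), the other terms of (\ref{dec}) are
\[
O_\P\Big(h^2+n^{-1/2}+\frac1{nh}\Big)=O_\P\Big(n^{-\beta_0}+\frac1{nh}\Big).
\]
Finally, $\ell\ge ch^{-2\gamma\eta}$ gives
\[
nh\,\delta_n\ge c\,(nh\wedge h^{1-2\gamma\eta})\to\infty,\qquad
n^{\beta_0}\delta_n\ge c\,\big(n^{\beta_0}\wedge n^{2\gamma(\eta\alpha-\alpha_0)}\big)\to\infty .
\]
Hence $n^{\beta_0}[T_n(h_n)-Q]$ is not bounded in probability, and (ii) follows for $\gamma>1/2$.

\step5 We treat small bandwidths when $\gamma\le1/2$. Take $R_l=l+1$ and $C_l=(1+\ln d_{l-1})^2$ for all $l$, so that $d_l=(l+1)!$. Then (A1) holds and $\phi$ decays faster than any power. The coefficients are constant on each level. Hence $X_1-X_0$ has the law of $\sum_{l\ge0}z_l\eps_l$ for some $|z_l|\le1/d_l$.

Put $t=u_0n^\alpha$, and let $j$ be the least index with $d_j\ge t^2$. Then $j=o(\ln t)$. By (\ref{tail}) and symmetry, for large $t$,
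\[
\P(|X_1-X_0|\le1/t)\ge p_0^{\,j}\;\P\Big(\Big|\sum_{l\ge j}z_l\eps_l\Big|\le1/t\Big)\ge\tfrac12p_0^{\,j}=t^{-o(1)} .
\]
Since $\psi_1\ge0$, it follows that
\[
\int_{-t}^t\psi_1\,d\lambda\ge\int\Big(1-\frac{|\lambda|}t\Big)_+\psi_1\,d\lambda=t\,\E\Big(\frac{\sin(t(X_1-X_0)/2)}{t(X_1-X_0)/2}\Big)^2\ge t^{1-o(1)} .
\]
All integrands are non-negative in the identity
\[
\E T_n(h)=\frac1{\pi n(n-1)}\sum_{k=1}^{n-1}(n-k)\int\widehat K(\lambda h)\psi_k(\lambda)\,d\lambda .
\]
By (\ref{cov}) and the decay of $\phi$, the range $|\lambda|\le\sqrt t$ contributes at least $Q-ch^2-c\,\omega(\sqrt t)/n$. On $\sqrt t<|\lambda|\le t$ we have $\widehat K(\lambda h)\ge1/2$, and the term $k=1$ alone contributes at least $(t^{1-o(1)}-2\sqrt t)/(2\pi n)$. Therefore
\[
\E T_n(h)-Q\ge n^{\alpha-1-o(1)}-cn^{-2\alpha}.
\]
Since $\alpha-1>-\beta_0>-2\alpha$, we conclude that $n^{\beta_0}[\E T_n(h_n)-Q]\to\infty$. This completes the proof.
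\qed

\noindent{\it Proof of Theorem \ref{thm3}.} We use the construction above with $\gamma=1$, so that $\phi_\eps(\lambda)=\cos^2(\lambda/2)$. In this proof all constants depend only on $s$.

\step1 We define two processes in the class. For a power of two $d\ge4$ put
\[
R=\lfloor d/\ln d\rfloor,\qquad L=\lceil s\pi^{-2}R^2\ln d\rceil .
\]
Take the least such $d$ with $L\ge2n$. Then $d^2$ has the order $n\ln n$. Use standard levels up to the denominator $d$, then one level made of $L$ or of $2L$ copies of $1/(dR)$, then standard levels again. In both cases $\sum_ia_i\le c$.

Denote the two characteristic functions by $\phi_{(1)},\phi_{(2)}$ and the two functionals by $Q_{(1)},Q_{(2)}$. Then
\[
\phi_{(j)}(\lambda)=\Pi(\lambda)\,G(\lambda)^j\,\Psi(\lambda),\qquad G(\lambda)=\cos^{2L}\Big(\frac{\lambda}{2dR}\Big),
\]
where $\Pi$ and $\Psi$ come from the earlier and the later standard levels.

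For $|\lambda|\ge\pi dR$, (\ref{decay}) gives $\phi_{(j)}(\lambda)\le c|\lambda|^{-3}$. For $|\lambda|\le\pi dR$, write $\lambda=2\pi qd+v$ with $q\in\mathbb Z$ and $|v|\le\pi d$, and put $y=\lambda/(2\pi d)$. By periodicity and (\ref{decay}), $\Pi(\lambda)\le c(1+|v|)^{-5}$. Since $\cos^2x\le e^{-x^2}$ for $|x|\le\pi/2$, we also have $G(\lambda)\le d^{-sy^2}$. It follows that
\[
\phi_{(j)}(\lambda)\le c\,d^{-s|q|}(1+|v|)^{-3}.
\]
Indeed, this is clear for $q=0$, and $y^2\ge|q|$ when $|q|\ge2$. When $|q|=1$, either $|v|\le\sqrt d$ and $y^2\ge1-d^{-1/2}$, or $(1+|v|)^{-2}\le1/d$. Consequently
\[
\int\phi_{(j)}\,d\lambda\le c,\qquad\int|\lambda|^{2s}\phi_{(j)}^2\,d\lambda\le c+c\sum_{q\ge1}(qd)^{2s}d^{-2sq}\le c .
\]
So both processes lie in the class, for a suitable $A$.

\step2 We separate the functionals. Let $\lambda=2\pi d+v$, with $|v|$ at most a small constant. Since $\cos^2(x/2)\ge1-x^2/4$, we have $\Pi(\lambda)=\Pi(v)\ge1/2$ and $\Psi(\lambda)\ge1-cR^{-2}\ln^2d$. Taylor's formula gives $G(\lambda)=d^{-s}(1+o(1))$, uniformly in such $v$. As $\phi_{(1)}\ge\phi_{(2)}\ge0$ on all of $\R$, for large $n$
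\[
Q_{(1)}-Q_{(2)}=\frac1{2\pi}\int\big(\phi_{(1)}^2-\phi_{(2)}^2\big)d\lambda\ge c\,d^{-2s}\ge c\,(n\ln n)^{-s}.
\]

\step3 We compare the samples. The coefficients of a given innovation in $X_1,\dots,X_n$ form a window of length $n$ in the sequence $(a_i)_{i\in\mathbb Z}$. For process $j$, exactly $m_j=jL-n+1$ windows lie inside the non-standard level. Since $L\ge n$, the remaining windows form the same list for both processes. So the sample from process $j$ has the law of
\[
\xi+\frac{S_{m_j}}{dR}\,(1,\dots,1),
\]
where the law of the vector $\xi$ does not depend on $j$, and $S_m$ is a sum of $m$ innovations independent of $\xi$.

The variable $S_m+m$ is binomial with parameters $2m$ and $1/2$, and $m_1\le m_2\le3m_1$. By the de Moivre--Laplace local theorem, both $S_{m_1}$ and $S_{m_2}$ give mass at least $c/\sqrt{m_1}$ to each integer in $[-\sqrt{m_1},\sqrt{m_1}]$. The two samples can therefore be coupled so that they coincide with probability at least $c$. When they coincide, any estimator is at distance at least $\frac12(Q_{(1)}-Q_{(2)})$ from one of the two values. With Step 2, this proves the theorem.
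\qed

\end{document}
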